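# Sharp Bounds on the Number of Switches in Optimal Multi-Modes Switching with State-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $N$ of switches of an optimal strategy in an $m$-modes switching problem with horizon $T$, driven by a diffusion. The costs depend on the state, satisfy the triangle inequality and may vanish, but the cost of a round trip is bounded below. For bounded coefficients and profits, and costs uniformly of parabolic class $C^\beta$ with $0<\beta\le2$, both $P[N>n]$ and the loss caused by allowing only $n$ switches are at most $C^nn^{-\beta n/(2\kappa)}$. Here $\kappa\in[1,m-1]$ is a maximal cycle mean determined by the near-equalities in the triangle inequality. We construct a matching lower bound for every $\beta$ and every pattern of equalities realized by a constant cost matrix. When the state is a Brownian motion and the local $C^\beta$ norms of the costs grow at most like $e^{a|x|^2}$, the worst-case tail is $n^{-\beta/(4aT)+o(1)}$. Without a growth restriction the tail can decay arbitrarily slowly, even for two modes and smooth bounded data.

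**Keywords.** Optimal switching, Number of switches, Iterated optimal stopping, State-dependent costs, Lower bounds

**AMS Classification subjects.** 60G40, 93E20, 60H10, 49L20

## 1 Introduction

A generating unit can run in $m$ modes. In mode $i$ it earns $\psi_i(t,X_t)$ per unit of time, where $X$ describes the market, and a move from $i$ to $j$ costs $g_{ij}(t,X_t)$. In some market conditions a move may be free. Each move nevertheless wears the equipment, so the operator would like to know:

(i) how likely it is that an optimal strategy makes more than $n$ switches;

(ii) how much is lost if only $n$ switches are allowed.

Write $N$ for the number of optimal switches, $V$ for the value, and $V_n$ for the value with at most $n$ switches. Question (ii) is also a numerical one, since $V_n$ is the $n$-th term of the iterated optimal stopping scheme of [2, 3, 4]; see [9, Lemma 6.2].

For costs bounded away from zero, Djehiche, Hamadène and Popier [3] proved that $V_n\to V$, and El Asri and Hamadène [5] obtained $P[N\ge n]\le C/n$. Gassiat, Kharroubi and Pham [6] obtained second moment bounds for Lipschitz, uniformly positive costs with a uniformly strict triangle inequality. Geometric convergence of the iterates is known for stationary problems with positive costs; see Hanouzet and Joly [8] and Reisinger and Zhang [10].

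El Asri [4] allowed the costs to vanish, keeping a strict triangle inequality and $g_{ij}+g_{ji}>\alpha>0$. Proposition 4.3 of [4] states that $P[N\ge n]\le mC/n$ for constant costs. For state-dependent costs it states that $P[N\ge n]\le C/\sqrt n$, provided that the *reversed* switches of the optimal strategy $(\tau_n,\xi_n)$ have finite expected cost:
$$E\sum_{n\le N}g_{\xi_n\xi_{n-1}}(\tau_n,X_{\tau_n})<\infty. \tag{1.1}$$
Hamadène and Morlais [7] showed that an optimal strategy with $N<\infty$ exists without (1.1). Estimating $N$ is harder, because the two halves of a round trip are paid at different times and both may be free.

Our aim is to find how far these estimates can be improved. Under the standing assumptions of Section 2 we prove the following.

* If the coefficients and profits are bounded and the costs are uniformly $C^\beta$, then $P[N>n]$ and $V-V_n$ are at most $C^nn^{-\beta n/(2\kappa)}$. This is attained, up to the value of $C$, for every $\beta\in(0,2]$ and every $\kappa$ arising from a constant cost matrix (Corollary 3.1 and Theorem 4.1).
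* If $X$ is a Brownian motion and the local $C^\beta$ norms of the costs are $O(e^{a|x|^2})$, the worst-case tail is $n^{-\beta/(4aT)+o(1)}$. With no restriction on these norms there is no rate at all (Corollary 5.1). It follows that (1.1) cannot be dropped from the estimate of [4], and that the best power it implies is $n^{-1}$.
* For constant costs, with the polynomial growth allowed in [4], the worst-case tail is $\exp(-\Theta(\log^2n))$ (Corollary 3.1 and Example 6.2).

Each lower bound holds in a single problem, for all large $n$ and for every optimal strategy. We know of no published lower bounds of this kind.

Section 2 fixes the assumptions and defines $\kappa$. Section 3 proves the upper bounds by postponing switches. Sections 4 and 5 construct the extremal problems, and Section 6 gives two examples. An approximation lemma is proved in the appendix.

## 2 Assumptions and formulation of the problem

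Fix $T>0$ and $\mathcal I=\{1,\dots,m\}$, $m\ge2$. Let $(\mathcal F_t)$ be the completed filtration of a finite-dimensional Brownian motion $B$, and let
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x_0\in\mathbb R^d .$$
We always assume:

**(H1)** $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. The functions $\psi_i$ and $g_{ij}$ are continuous and of polynomial growth.

**(H2)** $g_{ii}=0$, $g_{ij}\ge0$ and $g_{ij}+g_{jl}\ge g_{il}$. For some $\alpha>0$ we have $g_{ij}+g_{ji}>\alpha$ whenever $i\ne j$.

These are the assumptions of [4], except that there the triangle inequality is strict for $j\notin\{i,l\}$. The problems that give our lower bounds satisfy the strict version.

A strategy $u=(\tau_n,\xi_n)_{n\ge1}$ consists of nondecreasing stopping times $\tau_n\le T$ and $\mathcal F_{\tau_n}$-measurable modes $\xi_n\neq\xi_{n-1}$, with $\tau_0=0$ and $\xi_0=1$. We require $N(u)=\#\{n\ge1:\tau_n<T\}$ to be a.s. finite, and write $u_t=\xi_n$ on $[\tau_n,\tau_{n+1})$. Set
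$$J(u)=E\Big[\int_0^T\psi_{u_t}(t,X_t)\,dt-\sum_{n\le N(u)}g_{\xi_{n-1}\xi_n}(\tau_n,X_{\tau_n})\Big],\qquad V=\sup_uJ(u),\qquad V_n=\sup_{N(u)\le n}J(u).$$
An optimal strategy exists [7, Theorem 2 and its proof]. Below, $N$ is the number of switches of an arbitrary optimal strategy. Keeping only its first $n$ switches, as in [6], gives
$$0\le V-V_n\le E\big[\Psi\,\mathbf 1_{\{N>n\}}\big],\qquad \Psi=\int_0^T\max_{i,j}|\psi_i-\psi_j|(t,X_t)\,dt . \tag{2.1}$$
The variable $\Psi$ has moments of all orders.

A *path* is a sequence $\mathbf i=(i_0,\dots,i_p)$, $p\ge1$, in which consecutive modes differ. Its *excess* is the function
$$D_{\mathbf i}=\sum_{l=1}^pg_{i_{l-1}i_l}-g_{i_0i_p}\ge0 .$$

**Definition 2.1.** A path is *tight* if $\inf_{t,x}D_{\mathbf i}(t,x)=0$. For $i\neq j$, let $\ell(i,j)$ be the largest number of steps of a tight path from $i$ to $j$. Put
$$\kappa=\max\ \frac1p\sum_{q=1}^p\ell(j_{q-1},j_q),$$
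where the maximum is over the simple cycles $j_0,\dots,j_p=j_0$ in $\mathcal I$, $p\ge2$.

One-step paths are tight. By the triangle inequality, the excess of a path is at least that of any consecutive subpath, and a closed path has excess greater than $\alpha$. So a tight path never repeats a mode, and $1\le\kappa\le m-1$. Since there are finitely many paths without repetition,
$$\delta:=\inf\{D_{\mathbf i}(t,x):\ \mathbf i\text{ not tight},\ (t,x)\in[0,T]\times\mathbb R^d\}>0 .$$

**Definition 2.2.** Let $\beta\in(0,2]$, $r\in(0,\infty]$ and $Q_r=[0,T]\times\{|x|\le r\}$. Let $[f]_{\beta,r}$ be the least $L\le\infty$ such that, on $Q_r$, we have $|f(t,x)-f(s,x)|\le L|t-s|^{\beta/2}$ and

* for $\beta\le1$: $|f(t,x)-f(t,y)|\le L|x-y|^\beta$;
* for $\beta>1$: $|\nabla f|\le L$ and $|\nabla f(t,x)-\nabla f(t,y)|\le L|x-y|^{\beta-1}$.

Put
$$L_\beta(r)=1+\max_i\sup_{Q_r}|\psi_i|+\max_{i,j}[g_{ij}]_{\beta,r},\qquad A(r)=1+\sup_{Q_r}(|b|+|\sigma|).$$

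The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 3 Upper bounds for the number of switches

**Theorem 3.1.** *Assume (H1) and (H2), and let $\beta\in(0,2]$. There is a constant $C=C(m,T,\delta,\beta)$ such that, for every optimal strategy, every $r\in(0,\infty]$ and every integer $k\ge1$,*
$$P[N\ge\kappa k+m^2]\le\big(C\,A(r)^2L_\beta(r)\,k^{-\beta/2}\big)^k+P\Big[\sup_{t\le T}|X_t|\ge r\Big]. \tag{3.1}$$

*Proof.* We may assume that $r>|x_0|$ and $K:=A(r)^2L_\beta(r)<\infty$. Let $\zeta=\inf\{t:|X_t|\ge r\}\wedge T$, and write $g_{ij}(t)$ for $g_{ij}(t,X_t)$.

**Step 1. Mean variation of the costs.** If $s>0$ and $\tau\le\rho\le(\tau+s)\wedge\zeta$ are stopping times, then
$$\big|E[g_{ij}(\rho)-g_{ij}(\tau)\mid\mathcal F_\tau]\big|\le CKs^{\beta/2}. \tag{3.2}$$
It suffices to treat $s\le T$. The increment $Y=X_\rho-X_\tau$ satisfies $E[|Y|^2\mid\mathcal F_\tau]\le CA(r)^2s$ and $|E[Y\mid\mathcal F_\tau]|\le A(r)s$. For $\beta\le1$,
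$$|g_{ij}(\rho)-g_{ij}(\tau)|\le L_\beta(r)\,(s^{\beta/2}+|Y|^\beta).$$
For $\beta>1$ the same bound holds for $g_{ij}(\rho)-g_{ij}(\tau)-\nabla g_{ij}(\tau,X_\tau)\cdot Y$. Jensen's inequality gives (3.2).

**Step 2. Postponing switches.** Let $u$ be optimal and fix an integer $a\ge1$. Let $a^+$ be the least $l$ with $a<l\le N$ such that $(\xi_{a-1},\dots,\xi_l)$ is not tight. If there is none, put $a^+=\infty$ and $\tau_\infty=\infty$. We claim that, on $\{\tau_a<\zeta\}$,
$$P\big[\tau_{a^+}\le\tau_a+s,\ \tau_{a^+}<\zeta\mid\mathcal F_{\tau_a}\big]\le CKs^{\beta/2},\qquad s>0. \tag{3.3}$$

Take $G\in\mathcal F_{\tau_a}$ with $G\subset\{\tau_a<\zeta\}$, and consider the stopping time $\rho=\tau_{a^+}\wedge(\tau_a+s)\wedge\zeta$. On $G$, let $\nu$ be the largest $l\le a^+\wedge N$ with $\tau_l\le\rho$. A path with $m$ steps is not tight, so $a\le\nu\le a+m-1$. For $l\ge a$,
$$G\cap\{l\le\nu\}=G\cap\{\tau_l<T,\ l\le a^+,\ \tau_l\le\rho\}\in\mathcal F_{\tau_l\wedge\rho}.$$

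Define a strategy $u'$ that agrees with $u$ off $G$. On $G$, it replaces the switches numbered $a,\dots,\nu$ by one switch from $\xi_{a-1}$ to $\xi_\nu$ at time $\rho$. This switch is omitted if the two modes agree or if $\rho=T$. The running profit falls by at most $2K(s\wedge T)\le CKs^{\beta/2}$. The saving in costs is at least
$$\sum_{l=a}^\nu g_{\xi_{l-1}\xi_l}(\tau_l)-g_{\xi_{a-1}\xi_\nu}(\rho)=D_{(\xi_{a-1},\dots,\xi_\nu)}(\rho,X_\rho)-\sum_{l=a}^\nu\big(g_{\xi_{l-1}\xi_l}(\rho)-g_{\xi_{l-1}\xi_l}(\tau_l)\big).$$
Apply (3.2), with $\tau=\tau_l\wedge\rho$, to each of the at most $m$ terms of the last sum. Since $J(u')\le J(u)$,
$$E\big[\mathbf 1_GD_{(\xi_{a-1},\dots,\xi_\nu)}(\rho,X_\rho)\big]\le CKs^{\beta/2}P[G].$$
The excess is nonnegative. On the event in (3.3) we have $\nu=a^+$, so it is at least $\delta$. This proves (3.3).

**Step 3. Iteration.** Put $a_0=1$ and $a_{q+1}=a_q^+$, with $\infty^+=\infty$. Let $\theta_q=\tau_{a_q}$ if $\tau_{a_q}<\zeta$, and $\theta_q=\infty$ otherwise. Note that $\{a_q=a\}\in\mathcal F_{\tau_a}$. For $\mu>0$, integrate (3.3) against $\mu e^{-\mu s}ds$, multiply by $e^{-\mu\tau_a}\mathbf 1_{\{a_q=a,\,\tau_a<\zeta\}}$ and sum over $a$. This gives
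$$E[e^{-\mu\theta_{q+1}}]\le CK\mu^{-\beta/2}E[e^{-\mu\theta_q}].$$
Hence $P[\theta_k<\infty]\le e^{\mu T}(CK\mu^{-\beta/2})^k$. With $\mu=k/T$,
$$P[\theta_k<\infty]\le(CKk^{-\beta/2})^k. \tag{3.4}$$

**Step 4. Counting.** Suppose $N\ge1$, and let $R$ be the largest $q$ with $a_q<\infty$. The indices $a_1-1,\dots,a_R-1$ cut $(\xi_0,\dots,\xi_N)$ into $R+1$ tight paths. If $j_0,\dots,j_{R+1}$ are their endpoints, then $N\le\sum_{q=0}^R\ell(j_q,j_{q+1})$.

Erase simple cycles from $(j_q)$ one after another. Each has mean $\ell$-weight at most $\kappa$, and at most $m-1$ steps remain at the end. Therefore
$$N\le\kappa(R+1)+(m-1)^2\le\kappa R+m^2.$$
So on $\{N\ge\kappa k+m^2,\ \sup_t|X_t|<r\}$ we have $R\ge k$ and $\zeta=T$, whence $\theta_k<\infty$. Now (3.1) follows from (3.4). $\Box$

**Corollary 3.1.** *Assume (H1) and (H2).*

*(i) If $b$ and $\sigma$ are bounded and $L_\beta(\infty)<\infty$, then $P[N>n]$ and $V-V_n$ are at most $C^nn^{-\beta n/(2\kappa)}$ for all $n\ge1$.*

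*(ii) If $L_\beta(r)$ grows at most polynomially, in particular if the costs are constant, then both are at most $Ce^{-c(\log n)^2}$.*

*Proof.* By (2.1) and the Cauchy–Schwarz inequality in case (ii), it suffices to bound $P[N>n]$ for large $n$. Take $k=\lfloor(n-m^2)/\kappa\rfloor$ in (3.1). For (i), take $r=\infty$.

For (ii), choose $p>0$ with $A(r)^2L_\beta(r)\le Cr^p$ for $r\ge1$, and take $r=k^{\beta/(4p)}$. The first term of (3.1) is at most $(Ck^{-\beta/4})^k$. By Itô's formula and linear growth, $\log(1+|X_t|^2)$ has bounded drift and diffusion coefficients. The exponential martingale inequality then bounds the second term by $Ce^{-c(\log r)^2}$. $\Box$

## 4 Sharpness for uniformly regular costs

**Theorem 4.1.** *Let $\beta\in(0,2]$, and let $\gamma=(\gamma_{ij})$ be a constant matrix satisfying (H2). There is a problem in dimension $d=6$ with the following properties.*

*(i) It satisfies (H1), (H2) and the strict triangle inequality. The functions $b,\sigma,\psi_i,g_{ij}$ are bounded, and $L_\beta(\infty)<\infty$.*

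*(ii) It has the same tight paths as $\gamma$, hence the same $\kappa$.*

*(iii) For all $n\ge1$ and every optimal strategy, $V-V_n$ and $P[N>n]$ are at least $c^nn^{-\beta n/(2\kappa)}$.*

Near a subharmonic singularity $|w|^\beta$, a cost rises in mean by about $h^{\beta/2}$ during a time $h$. We convert this rise into a probability of the same order that the best mode changes. Each change is then followed along a longest tight path. The random change is a martingale splitting in the sense of Aumann and Maschler [1], and optimality is checked by the usual verification argument [3].

The profits will first depend on the whole past. The next lemma, proved in the appendix, makes them Markovian.

**Lemma 4.1.** *Let $B$ be a planar Brownian motion and $t_0\in(0,T)$. Let $\hat\psi$ be a process on $[t_0,T]$ with values in $[-C_0,C_0]^m$, progressive for the completed filtration $\mathcal H_t=\sigma(B_s:t_0\le s\le t)$. For every $\eta>0$ there are smooth functions $\hat b:[0,T]\times\mathbb R^2\to\mathbb R$ and $F:[0,T]\times\mathbb R\to[-C_0,C_0]^m$, vanishing for $t\le t_0$, such that $|\hat b|+|\nabla_x\hat b|\le1$ and*
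$$E\int_{t_0}^T|\hat\psi(t)-F(t,H_t)|\,dt\le\eta,\qquad\text{where }H_t=\int_0^t\hat b(s,B_s)\,ds .$$

*Proof of Theorem 4.1.* The driving noise is $(B^0,B)$, with $B^0$ scalar and $B$ planar. Fix smooth functions $\chi,\vartheta:\mathbb R\to[0,1]$. The function $\chi$ is positive exactly on $(0,1)$, while $\vartheta$ equals $1$ on $[-2,2]$ and is supported in $(-3,3)$. Let $j_0,j_1,\dots$ run periodically around a cycle attaining $\kappa$ for $\gamma$.

**Step 1. The costs.** If $\beta=2$, put $\varphi\equiv1$. If $\beta<2$, take $\varphi:\mathbb R^2\to[1,\infty)$ equal to $1+|w|^\beta$ for $|w|\le1$, smooth away from $0$, and constant for $|w|\ge2$. Then $[\varphi]_{\beta,\infty}<\infty$. For $\beta<2$ we have $\Delta\varphi=\beta^2|w|^{\beta-2}$ on $0<|w|\le1$. In both cases $(\Delta\varphi)^-$ is bounded.

Define vectors $o,v^1,\dots,v^m\in\mathbb R^m$ and a matrix $\bar\gamma$ by
$$o_i=-\frac1m\sum_j\gamma_{ij},\qquad v^j_i=-\gamma_{ij}-o_i,\qquad\bar\gamma_{il}=\gamma_{il}+o_i-o_l .$$
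Then $\sum_jv^j=0$, and
$$v^j_i-v^j_l+\bar\gamma_{il}=\gamma_{il}+\gamma_{lj}-\gamma_{ij}\ge0. \tag{4.1}$$
Averaging over $j$ shows that $\bar\gamma\ge0$. Summing (4.1) over the steps $(i,l)$ of a path ending at $j$ gives the excess of that path for $\gamma$. So (4.1) vanishes at every step of a tight path ending at $j$. Put
$$\hat g_{il}(w)=\gamma_{il}+(\varphi(w)-1)\bar\gamma_{il}=\varphi(w)\bar\gamma_{il}-o_i+o_l .$$
Then $\hat g\ge\gamma$, and each excess for $\hat g(w)$ is $\varphi(w)$ times the excess for $\gamma$. Thus $\hat g$ satisfies (H2) and has the same tight paths as $\gamma$.

**Step 2. A model with $M$ periods.** Let $t_0=T/3$, $h=T/(9M)$ and $t_q=t_0+3qh$, so that $t_M=2T/3$. Split each period $[t_{q-1},t_q]$ into three phases of length $h$. Define
$$\varsigma(t)=\sum_{q=1}^M\chi\Big(\frac{t-t_{q-1}}h\Big),\qquad W_t=\int_0^t\varsigma(s)\,dB_s,$$
$$\lambda=1+\frac{(\Delta\varphi)^+}{2\varphi},\qquad\Lambda_t=\int_{t_0}^t\varsigma(s)^2\lambda(W_s)\,ds .$$
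The processes $W$ and $\Lambda$ move only during first phases. Since $W$ is a time-changed planar Brownian motion, a.s. $W_t\ne0$ for all $t>t_0$. Since $\lambda(w)\le C(1+|w|^{\beta-2})$, we have $E\Lambda_T<\infty$.

Let $p_q=1-\exp(\Lambda_{t_{q-1}}-\Lambda_{t_q})$, which is known at the end of the first phase of period $q$. Let $U_q$ be a uniform variable on $[0,1]$ that is a function of the increment of $B$ over the second phase. The $U_q$ are independent of each other and of the whole process $W$. Put $Z_0=j_0$ and
$$Z_q=\begin{cases}j&\text{if }(j-1)p_q/m\le U_q<jp_q/m,\quad j\in\mathcal I,\\ Z_{q-1}&\text{if }U_q\ge p_q .\end{cases}$$
Because $\sum_jv^j=0$, we have $E[v^{Z_q}\mid\mathcal F_{t_{q-1}+h}]=(1-p_q)v^{Z_{q-1}}$. Hence the process defined in period $q$ by
$$R_t=\begin{cases}\exp(\Lambda_{t_{q-1}}-\Lambda_t)\,v^{Z_{q-1}}&\text{in the first phase},\\ E[v^{Z_q}\mid\mathcal F_t]&\text{in the second phase},\\ v^{Z_q}&\text{in the third phase}\end{cases}$$
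is continuous. It stays in the convex hull of the $v^j$. Set
$$y_t=o+\varphi(W_t)R_t\ \text{ on }[t_0,t_M],\qquad y_t=\frac{T-t}{T-t_M}\,y_{t_M}\ \text{ on }[t_M,T].$$

Call $y^i_t-y^l_t+\hat g_{il}(W_t)$ the *slack* of the switch $(i,l)$ at time $t$. Up to $t_M$ it equals $\varphi(W_t)(R^i_t-R^l_t+\bar\gamma_{il})$, which is nonnegative by (4.1). After $t_M$ it remains nonnegative, because $W$ is constant and $\hat g\ge0$.

By Itô's formula, the drift of $y$ in a first phase is
$$\varsigma^2\big(\tfrac12\Delta\varphi-\lambda\varphi\big)(W_t)R_t=-\varsigma^2\big(\varphi+\tfrac12(\Delta\varphi)^-\big)(W_t)R_t .$$
The drift vanishes in the other phases and equals $-3y_{t_M}/T$ after $t_M$. Denote it by $-f(t)$. Then $f$ is bounded independently of $M$. The process $y_t+\int_{t_0}^tf\,ds$ is a bounded martingale on $(t_0,T]$, hence on $[t_0,T]$ by continuity.

Finally, define a mode process $z$ starting from $j_0$ at time $t_0$. If $Z_q\ne Z_{q-1}$, then $z$ follows a fixed tight path from $Z_{q-1}$ to $Z_q$ with $\ell(Z_{q-1},Z_q)$ steps. It makes the $i$-th step at time $t_{q-1}+2h+ih/m$, which lies in the third phase. Each mode is held for a time at least $h/m$, and by Step 1 every switch of $z$ has zero slack. The profits are
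$$\hat\psi_i(t)=f_i(t)+\mathbf 1_{\{z_t=i\}}\quad(t\ge t_0),\qquad\hat\psi_i(t)=0\quad(t<t_0).$$
All these processes are adapted to the increments of $B$ after $t_0$.

**Step 3. Verification.** Let $\hat J$ be the criterion with profits $\hat\psi$ and costs $\hat g(W)$. Let $N(u)\le n$ and $G\in\mathcal F_{t_0}$, and let $i$ be the mode of $u$ just before $t_0$. Apply optional sampling on each of the boundedly many holding intervals of $u$. Since $y_T=0$,
$$E\Big[\int_{t_0}^Tf_{u_t}(t)\,dt-\sum_{t_0\le\tau_l<T}\hat g_{\xi_{l-1}\xi_l}(W_{\tau_l})\,\Big|\,\mathcal F_{t_0}\Big]=y^i_{t_0}-E[\Sigma\mid\mathcal F_{t_0}], \tag{4.2}$$
where $\Sigma\ge0$ is the sum of the slacks of these switches.

Let $u'$ agree with $u$ before $t_0$ and off $G$. On $G$, let it move directly to $j_0$ at time $t_0$, if it is not there already, and then follow $z$. It makes at most $mM$ switches from $t_0$ on. All have zero slack, the one at $t_0$ because $R_{t_0}=v^{j_0}$. Applying (4.2) to $u$ and to $u'$ gives
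$$\hat J(u')-\hat J(u)\ge E\big[\mathbf 1_G\,\mathrm{Leb}\{t\in[t_0,T]:u_t\ne z_t\}\big].$$

Let $\Gamma_k=\{Z_q=j_q\text{ for all }q\le k\}$, an event independent of $\mathcal F_{t_0}$. Suppose that
$$k\le M,\qquad k\text{ is a multiple of the length of the cycle},\qquad\kappa k>n. \tag{4.3}$$
On $\Gamma_k$ the process $z$ makes at least $\kappa k>n$ switches. So $u$ differs from $z$ throughout at least one holding interval of $z$, and
$$\hat J(u')-\hat J(u)\ge\frac hm\,P[G]\,P[\Gamma_k]. \tag{4.4}$$

**Step 4. The probability of $\Gamma_k$.** Conditioning on $W$ gives $P[\Gamma_k]=E\prod_{q\le k}(p_q/m)>0$. Assume $4h\le1$.

Suppose $W$ starts a first phase in the disc of radius $\sqrt h$. By scaling, with probability at least $c$ it stays in the disc of radius $2\sqrt h$ and ends the phase in the smaller disc. By the Markov property, $|W|\le2\sqrt h$ on $[t_0,t_k]$ with probability at least $c^k$. On this event $\lambda(W)\ge ch^{\beta/2-1}$, so $p_q\ge ch^{\beta/2}$ for $q\le k$. Therefore, with $c$ independent of $k$ and $M$,
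$$P[\Gamma_k]\ge(ch^{\beta/2})^k. \tag{4.5}$$

**Step 5. One Markovian problem for all $n$.** For $l\ge1$, consider the model with $M=2^l$. Write $\varsigma_l$ for its function $\varsigma$, and put $\eta_l=hP[\Gamma_M]/(6m)>0$. Apply Lemma 4.1 to its profits with $\eta=\eta_l$, obtaining $\hat b_l$ and $F_l$. Choose a smooth function $\varepsilon>0$ on $\mathbb R$, bounded together with its first two derivatives, such that $m2^l\varepsilon\le\eta_l$ on $[6l-2,6l+2]$ for each $l$.

The state is $X=(S,W,B,H)\in\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R$, with $X_0=0$ and
$$dS=\chi(t/t_0)\,dB^0,\qquad dW=\sum_l\vartheta(S-6l)\varsigma_l(t)\,dB,\qquad dH=\sum_l\vartheta(S-6l)\hat b_l(t,B)\,dt .$$
The data are
$$\psi=\sum_l\vartheta(S-6l)F_l(t,H),\qquad g_{ij}=\hat g_{ij}(W)+\varepsilon(S)\mathbf 1_{\{i\ne j\}} .$$
The terms of each sum have disjoint supports. So the coefficients are bounded, continuous and uniformly Lipschitz in the state, and $\psi$ is smooth and bounded. The term $\varepsilon$ makes the triangle inequality strict. It leaves the tight paths unchanged because $\inf\varepsilon=0$. This proves (i) and (ii).

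The coordinate $S$ is constant after $t_0$. The event $G_l=\{|S_{t_0}-6l|\le2\}$ is independent of $B$, and $P[G_l]\ge e^{-Cl^2}$. On $G_l$, the processes $W$ and $H$ are those of the $l$-th model.

Use Step 3 with $G=G_l$. Replacing $\hat\psi$ by $\psi$ changes the left side of (4.4) by at most $2\eta_lP[G_l]$. Adding $\varepsilon$ to the costs lowers it by at most $\eta_lP[G_l]$. Since $P[\Gamma_M]\le P[\Gamma_k]$, condition (4.3) gives
$$V-J(u)\ge J(u')-J(u)\ge\frac h{2m}P[G_l]P[\Gamma_k]\qquad\text{whenever }N(u)\le n .$$

For large $n$, let $k$ be the least multiple of the cycle length with $\kappa k>n$, and let $l$ be the least integer with $2^l\ge k$. Then $k=n/\kappa+O(1)$, $l=O(\log n)$, and $h$ is of order $1/n$. By (4.5), $V-V_n\ge c^nn^{-\beta n/(2\kappa)}$. As $V-V_n$ is nonincreasing, this holds for all $n\ge1$ after decreasing $c$. The bound on $P[N>n]$ follows from (2.1), because $\Psi$ is bounded. $\Box$

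**Remark 4.1.** In the class of Corollary 3.1(i), accuracy $\epsilon$ is reached with
$$\Big(\frac{2\kappa}\beta+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$
switches, and the problems of Theorem 4.1 need that many. These problems use a degenerate diffusion, and we impose no uniform modulus of continuity on their profits. We do not claim sharpness in smaller classes.

## 5 Costs that oscillate at infinity

**Theorem 5.1.** *Let $\beta\in(0,2]$, and let $\bar L:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a two-modes problem, with $X$ a scalar Brownian motion started at $0$, such that:*

*(i) the profits and the nonnegative costs are smooth, bounded and independent of time, $g_{12}+g_{21}=1$, and $L_\beta(r)\le C\bar L(r)$ for all $r>0$;*

*(ii) for each $\theta\in(0,T)$ there is $c>0$ such that every optimal strategy satisfies*
$$T\,P[N>n]\ge V-V_n\ge c\,e^{-r^2/(2\theta)}\qquad\text{whenever }r\ge1/c\text{ and }n\le c\bar L(r)^{2/\beta}.$$

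*Proof.* **Step 1. The data.** With $\vartheta$ as in Section 4, put $\omega_l=\bar L(6l-3)^{1/\beta}$ and
$$f(x)=\sum_{l\ge1}\vartheta(x-6l)\sin\big(\omega_l(x-6l)\big).$$
Let $\Phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Take
$$\psi_1=0,\qquad\psi_2=f,\qquad g_{21}=\Phi(f),\qquad g_{12}=1-\Phi(f).$$
On $[-r,r]$, the $j$-th derivatives of the costs are at most $C\bar L(r)^{j/\beta}$ in absolute value, for $j=0,1,2$. Interpolation gives (i). Since $\Psi\le T$, the first inequality of (ii) is (2.1).

**Step 2. A free strategy.** Consider the rule that enters mode 2 as soon as $f(X)\ge1/2$ and leaves it as soon as $f(X)\le0$. It makes finitely many switches, all of them free, and earns at rate at least $\frac12\mathbf 1_{\{f(X)\ge1/2\}}$.

Fix $\theta'\in(\theta,T)$, and take $l$ with $\omega:=\omega_l\ge2\pi$. Let $\tau$ be the hitting time of $6l$ and $G=\{\tau\le\theta'\}$. On $G$ put
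$$\rho=\inf\{t\ge\tau:|X_t-6l|=1\}\wedge(\tau+T-\theta').$$
Given $u$ with $N(u)\le n$, let $u'$ agree with $u$ before $\tau$ and off $G$. On $G$, let it apply the rule from $\tau$ until $\rho'$, the first time $t\ge\rho$ at which the rule calls for a switch, capped at $T$. If $\rho'<T$, either mode is available for free at that time. So $u'$ adopts the mode $u_{\rho'}$ and copies $u$ afterwards.

During $[\rho,\rho']$ the process $X$ moves by at most one period $2\pi/\omega\le1$. Hence $|X-6l|\le2$ on $[\tau,\rho']$.

By the strong Markov property, the expected profit of $u'$ on $[\tau,\rho']$, given $G$, is at least $\frac12\mu\{x:\sin\omega x\ge1/2\}$. Here $\mu$ is the expected occupation measure of a Brownian motion started at $0$ and stopped at time $T-\theta'$ or on leaving $(-1,1)$. This measure is absolutely continuous, so the bound tends to $\mu(\mathbb R)/6$ as $\omega\to\infty$. For large $l$ it exceeds $c_0:=\mu(\mathbb R)/12$.

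**Step 3. Comparison.** On $[\tau,\rho']$ we have $f''(X)=-\omega^2f(X)$, so
$$f(X_t)\,dt=\frac2{\omega^2}\big(f'(X_t)\,dX_t-d(f(X_t))\big).$$
Integrate over the at most $n$ intervals that $u$ spends in mode 2. The stochastic integral has mean zero, so the expected profit of $u$ on $[\tau,\rho']$, given $G$, is at most $4n/\omega^2$. Its costs are nonnegative. Consequently
$$V-V_n\ge(c_0-4n/\omega_l^2)\,P[G].$$
For large $r$, take the least $l$ with $6l-3\ge r$. Then $\omega_l^2\ge\bar L(r)^{2/\beta}$ and $P[G]\ge P[X_{\theta'}\ge r+9]\ge e^{-r^2/(2\theta)}$. This gives (ii). $\Box$

**Corollary 5.1.** *(i) Let $a>0$. Assume (H1) and (H2), that $X$ is a standard Brownian motion in $\mathbb R^d$, and that $L_\beta(r)=O(e^{ar^2})$. Then*
$$P[N>n]\le n^{-\beta/(4aT)+o(1)}.$$
*Equality holds, for every optimal strategy, in the problem of Theorem 5.1 with $\bar L(r)=e^{ar^2}$.*

*(ii) For every positive sequence $\epsilon_n\to0$, one of the problems of Theorem 5.1 satisfies $T\,P[N>n]\ge V-V_n\ge\epsilon_n$ for all large $n$.*

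*Proof.* (i) In (3.1), take $k=\lfloor(n-m^2)/\kappa\rfloor$ and $r^2=\frac\beta{2a}\log n-C$, with $C$ so large that the first term is at most $e^{-k}$. The second term is $\exp(-(1+o(1))r^2/(2T))$, which gives the upper bound. In Theorem 5.1, take $r^2=\frac\beta{2a}\log n+C$ with $C$ large. This gives $P[N>n]\ge cn^{-\beta/(4a\theta)}$ for large $n$, and $\theta<T$ is arbitrary.

(ii) Choose $r_n\uparrow\infty$ with $\epsilon_n=o(e^{-r_n^2/T})$, and then $\bar L$ with $\bar L(r_n)\ge n$. Apply Theorem 5.1 with $\beta=1$, $\theta=T/2$ and $r=r_n$. $\Box$

**Remark 5.1.** In the class of Corollary 5.1(i), the bound $P[N>n]=O(n^{-1/2})$ always holds when $a<\beta/(2T)$, and can fail when $a>\beta/(2T)$.

The threshold for condition (1.1) is $a=\beta/(4T)$. Below it, $N\in L^p$ for some $p>1$, and (1.1) follows from Hölder's inequality. Conversely, the costs actually paid by an optimal strategy are integrable, so (1.1) and $g_{ij}+g_{ji}>\alpha$ force $EN<\infty$. This fails in our example when $a>\beta/(4T)$. We do not decide the two critical values.

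In particular, (1.1) always implies $P[N>n]=o(1/n)$. Letting $a\uparrow\beta/(4T)$ shows that it implies no bound $O(n^{-1-\epsilon})$.

## 6 Examples

**Example 6.1.** If the triangle inequality is uniformly strict, then $\kappa=1$. For bounded coefficients and profits and Lipschitz costs, the worst-case rate is then $n^{-n/2}$, up to exponential factors.

For production levels with $\gamma_{ij}=|i-j|$, the tight paths are the monotone ones, and $\kappa=m-1$. The rate for Lipschitz costs with these tight paths is $n^{-n/(2m-2)}$.

The number $\kappa$ need not be an integer. Take $m=3$, $\gamma_{13}=2$, and all other off-diagonal entries equal to $1$. The only tight path with two steps is $(1,2,3)$, and the cycle $1,3,1$ gives $\kappa=3/2$.

**Example 6.2.** Corollary 3.1(ii) is sharp already for constant costs. Take $m=2$, $g_{12}=g_{21}=1$, $X_0=1$ and
$$dX_t=\chi(2t/T)X_t\,dB_t,\qquad\psi_1=0,\qquad\psi_2(t,x)=2x\sin\big(x(t-T/2)^+\big).$$
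After $T/2$ the state is frozen at a log-normal value $\Xi$. The integral of $\psi_2$ over any interval is at most $4$. So a strategy with at most $n$ switches earns at most $4n$ after $T/2$.

On $\{\Xi\ge4\pi(2n+1)/T\}$ there are $2n+1$ full periods after $T/2$. Using mode 2 exactly on their positive halves nets at least $(4-2)(2n+1)=4n+2$. Modifying a strategy in this way on this event gives
$$V-V_n\ge2P\big[\Xi\ge4\pi(2n+1)/T\big]\ge e^{-C(\log n)^2},\qquad n\ge2.$$
By (2.1) and the Cauchy–Schwarz inequality, $P[N>n]$ has a lower bound of the same form.

## 7 Appendix

*Proof of Lemma 4.1.* We store a discretized past of $B$ in the digits of $H$.

Partition the plane into the dyadic squares of side $2^{-j}$ inside $[-j,j)^2$, together with the complement of their union. These partitions increase with $j$ and generate the Borel sets. Elementary adapted processes are dense in $L^1(dt\otimes dP)$ among progressive ones. By martingale convergence, a bounded $\mathcal H_s$-measurable variable is an $L^1$ limit of its conditional expectations given the cells occupied by $B$ at finitely many times in $[t_0,s]$. After refining the time grid, we may therefore assume that
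$$\hat\psi(t)=f_q\big(\iota(B_{s_0}),\dots,\iota(B_{s_q})\big),\qquad s_q<t\le s_{q+1}.$$
Here $t_0=s_0<\dots<s_p=T$, and the $f_q$ take values in $[-C_0,C_0]^m$. The map $\iota$ numbers the cells of one partition by $0,\dots,Q-1$, with $0$ for the unbounded cell.

Fix $\epsilon>0$. Each $B_{s_q}$ has a density. So there is a smooth compactly supported $\tilde\iota$ such that, with probability at least $1-\epsilon$, it equals the constant $\iota(B_{s_q})$ near $B_{s_q}$ for every $q$.

For small $\theta>0$, let $\rho_q\ge0$ be smooth, with integral $1$ and support in $(s_q,s_q+\theta)$. Set
$$\hat b(t,x)=\sum_{q<p}Q^q\rho_q(t)\,\tilde\iota(x).$$
By continuity of the paths, if $\theta$ is small enough, then with probability at least $1-2\epsilon$,
$$H_t=\sum_{i\le q}Q^i\iota(B_{s_i})\qquad\text{for all }q<p\text{ and }t\in[s_q+\theta,s_{q+1}].$$
This integer determines its digits in base $Q$. Hence there is a smooth $F^q:\mathbb R\to[-C_0,C_0]^m$ that maps it to $f_q(\iota(B_{s_0}),\dots,\iota(B_{s_q}))$.

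Put $F(t,\cdot)=\sum_q\zeta_q(t)F^q$, where the smooth cutoff $\zeta_q$ takes values in $[0,1]$, is supported in $(s_q,s_{q+1})$, and equals $1$ on $[s_q+\theta,s_{q+1}-\theta]$. The $L^1$ error is at most $C(\epsilon+p\theta)$, which is below $\eta$ for small $\epsilon$ and $\theta$.

Finally, replace $\hat b$ by $a\hat b$ and $F(t,x)$ by $F(t,x/a)$, with $a>0$ small. This leaves $F(t,H_t)$ unchanged and gives $|\hat b|+|\nabla_x\hat b|\le1$. $\Box$

## References

Numbered statements are cited from the arXiv versions.

[1] R. J. Aumann, M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[2] R. Carmona, M. Ludkovski, Pricing asset scheduling flexibility using optimal switching, *Appl. Math. Finance* 15 (2008).

[3] B. Djehiche, S. Hamadène, A. Popier, A finite horizon optimal multiple switching problem, *SIAM J. Control Optim.* 48 (2009); arXiv:0707.2663.

[4] B. El Asri, Stochastic optimal multi-modes switching with a viscosity solution approach, *Stochastic Process. Appl.* 123 (2013); arXiv:1102.1256.

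[5] B. El Asri, S. Hamadène, The finite horizon optimal multi-modes switching problem: the viscosity solution approach, *Appl. Math. Optim.* 60 (2009); arXiv:0805.1306.

[6] P. Gassiat, I. Kharroubi, H. Pham, Time discretization and quantization methods for optimal multiple switching problem, *Stochastic Process. Appl.* 122 (2012); arXiv:1109.5256.

[7] S. Hamadène, M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and multi-modes switching problem, arXiv:1104.2689.

[8] B. Hanouzet, J.-L. Joly, Convergence uniforme des itérés définissant la solution d'une inéquation quasi variationnelle abstraite, *C. R. Acad. Sci. Paris* 286 (1978).

[9] R. Martyr, Finite-horizon optimal multiple switching with signed switching costs, *Math. Oper. Res.* 41 (2016); arXiv:1411.3971.

[10] C. Reisinger, Y. Zhang, A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates, *SIAM J. Numer. Anal.* 57 (2019), 1625–1648; arXiv:1808.04747.
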